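# Envelope Dimension and the Sample Length Needed to Forecast with Weak Factors and Sparse Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long a time series must be before any method can forecast consistently in the approximate envelope model of Chao and Swanson (2026), where sparsity restricts the observable second moments and not the factor loadings. We study a stationary, mixing, Gaussian diffusion index model with $N$ predictors, a bounded number of factors of common strength $\lambda$, and envelope dimension $\kappa$. Each row of the predictor covariance matrix has at most $c$ nonzero entries, and at most $a$ predictors are correlated with the target. When these quantities grow as powers of $N$, with $a$ and $c$ growing faster than $\lambda$, we determine the worst-case sample length up to a factor $N^{o(1)}$, except when $c=\lambda^{2+o(1)}$. For $\kappa\ge2$ it is $\min\{N,c\lambda\}/\lambda^2$ if $c$ is below $\lambda^2$, and

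$$\lambda^{-2}\min\Big\{N,\ c^2,\ c\sqrt{\max(a,\lambda^2)}\,\big(\sqrt c/\lambda\big)^{\kappa-2}\Big\}$$

if $c$ is above $\lambda^2$. In the second regime, each envelope dimension beyond the second multiplies the required length by $\sqrt c/\lambda$ until a ceiling is reached. The case $\kappa=1$ is also settled. The forecast that attains the boundary combines thresholding with products of sample covariances, and it uses exhaustive search.

*Keywords:* Envelope model, forecasting, minimax lower bound, partial least squares, sparse covariance matrix, weak factors.

*JEL classification:* C32, C38, C53, C55.

# 1 Introduction

Forecasting with many predictors often relies on a few latent factors. When the factors are weak, the sample length needed to exploit them becomes a central concern. With $N$ predictors and factor eigenvalues of order $\lambda$, the analyses of principal components by Bai and Ng (2023) and Boot and Keijsers (2025) require $T\gg N/\lambda$. Correcting the principal component regression for bias replaces the ratio $N/(\lambda T)$ by $N/(\lambda^2T)$; see Dicker and Foster (2013) and Zhao (2026). Shorter samples are usually handled by restricting the loadings. They may be assumed sparse (Birnbaum, Johnstone, Nadler, and Paul (2013)), or strong on a subset of the predictors (Giglio, Xiu, and Zhang (2023)).

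Chao and Swanson (2026) take a different route. Building on the envelope interpretation of partial least squares (PLS) in Cook, Helland, and Su (2013), they combine a factor structure with sparsity of two observable moments: the covariance matrix of the predictors, and the vector of covariances between the predictors and the target. They show that sparsity of this kind can offset weak factors. In their rates the envelope dimension $\kappa$, which is the number of PLS components needed in the population, enters only through constants.

We ask how far this offsetting can go, for any forecasting method. For Gaussian data and exact sparsity, we give matching upper and lower bounds on the exponent of the required sample length. The answer has three features which, to our knowledge, are new.

First, the envelope dimension can enter the exponent. If the row sparsity $c$ exceeds $\lambda^2$, each PLS step can spread the relevant weights over $c/\lambda^2$ times as many predictors, and no method avoids a cost for this. Second, the boundary can jump at $c=\lambda^2$. Below that level, sparse moments force an approximately sparse coefficient vector, whatever the value of $\kappa$. Third, one part of the boundary is governed by sums of *squared* covariances, each of which may be too small to survive thresholding.

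Several ingredients are borrowed. Row-sparse covariance matrices with dense leading eigenvectors were built from expander graphs by Kumar, Pandey, Sarkar, and Tian (2026), who use them for lower bounds on differentially private principal component analysis. Our least favorable models are layered random versions of such matrices. Comparing one row of a covariance matrix given the others follows Cai and Zhou (2012), and matching moments of priors follows, among others, Cai and Low (2011). Using pilot observations as projection weights is in the spirit of Fan and Liao (2022). The two branches of the boundary that do not involve $c$ have close analogues in sparse classification (Ingster, Pouet, and Tsybakov (2009)), and we do not regard them as the contribution of this paper.

Section 2 gives the model. Section 3 relates sparse moments to sparse coefficients. Section 4 states the boundary and the impossibility result, and Section 5 gives a forecast that attains it. Section 6 concludes. All proofs are in the Appendix.

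We write $L=\ln N$ and $x\vee y=\max(x,y)$. The relation $x\prec y$ means that $x\le N^{-\epsilon}y$ for some $\epsilon>0$ and all large $N$. The Euclidean and spectral norms are both denoted $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. $P_R$ is the projection on the coordinates in $R$, and $e_j$ is the $j$th unit vector. For a matrix $A$, let $A(I,J)=\sum_{i\in I,j\in J}A_{ij}$. The symbol $\circ$ is the entrywise product. A vector is $k$-sparse if it has at most $k$ nonzero entries. Constants $C$ may change from line to line and do not depend on $N$ or on the particular model.

# 2 The Model

Consider the diffusion index model

$$y_{t+h}=\varphi'F_t+\varepsilon_{t+h},\qquad X_t=\Gamma F_t+u_t,$$

where $X_t$ is $N\times1$, $F_t$ is $K\times1$, and $h\ge1$ is fixed. We observe $X_t$ and $y_t$ for $t=1,\dots,T$ and wish to estimate $\varphi'F_T$. Define

$$\Sigma=\Gamma\Gamma'+\Sigma_u,\qquad \sigma=E[X_ty_{t+h}]=\Gamma\varphi,\qquad \beta=\Gamma(\Gamma'\Gamma)^{-1}\varphi .$$

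The envelope is the smallest subspace that contains $\beta$ and is invariant under $\Gamma\Gamma'$. Fix an integer $\kappa\ge1$ and a constant $M\ge\max(3,\kappa)$.

**Assumption 2-1:** The process $(F_t,u_t,\varepsilon_{t+h})$ is strictly stationary and absolutely regular, with mixing coefficient at lag $j$ at most $M\exp(-j^{1/M})$. At each date its three components are independent, with $F_t\sim N(0,I_K)$, $u_t\sim N(0,\Sigma_u)$, and $\varepsilon_{t+h}$ centered Gaussian with variance at most $M$.

**Assumption 2-2:** The eigenvalues of $\Gamma'\Gamma/\lambda$ lie in $[1/M,M]$. Each of $K$, $\|\varphi\|$, $\|\Sigma_u\|$, and $\max_i\Sigma_{ii}$ is at most $M$. The envelope has dimension at most $\kappa$.

**Assumption 2-3:** Every row of $\Sigma$ is $c$-sparse, and $\sigma$ is $a$-sparse.

**Assumption 2-4:** Each of $\lambda,a,c,T$ equals $N^{x+o(1)}$ for some constant $x>0$ of its own. Also, $\lambda\prec a\le N$ and $\lambda\prec c\le N$, and either $c\prec\lambda^2$ or $\lambda^2\prec c$.

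Let $\mathcal P$ be the class of models satisfying Assumptions 2-1 to 2-3.

**Remark 2.1:** (a) Assumption 2-3 is the case $q=0$ of Assumption 6-2 in Chao and Swanson (2026). Taking $a=c=N$ removes it. (b) Bounded variances force $\lambda\le Cc$, and they force $\lambda\le Ca$ if $\|\varphi\|$ is bounded away from zero. The conditions $\lambda\prec a$ and $\lambda\prec c$ therefore exclude only the edge of the relevant range.

# 3 Connections between Sparse Moments and Sparse Coefficients

Sparsity of $\Sigma$ does not imply sparsity of $\Gamma$. Take a $d$-regular graph on $N$ vertices whose nontrivial eigenvalues are at most $3\sqrt d$ in absolute value. Let $\Sigma$ be the identity plus the adjacency matrix divided by $3\sqrt d$. This is a one-factor model with $\lambda\asymp\sqrt d$ and $c=d+1$, and every predictor has the same loading.

In this example $c\asymp\lambda^2$, and the next result shows that $\lambda^2$ is the critical level. Define

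$$\Phi(k)=(k\vee\lambda^2)\,\frac{c}{\lambda^2},\qquad s=(a\vee\lambda^2)\Big(\frac c{\lambda^2}\Big)^{(\kappa-2)\vee0},\qquad b=\sqrt\lambda\,\beta,\qquad v=\sigma/\sqrt\lambda .$$

The vectors $b$ and $v$ have bounded norm.

**Proposition 1:** Under Assumptions 2-1 to 2-4, the following hold uniformly over $\mathcal P$.

(a) If $z$ is $k$-sparse, $\|z\|\le1$, and $0<\theta\le1$, then $\|P_{R^c}\Sigma z\|\le\theta\lambda$ for some set $R$ with $|R|\le C\theta^{-2}\Phi(k)$.

(b) If $c\prec\lambda^2$, then $b$ is within $o(1)$ of a $cN^{o(1)}$-sparse vector.

(c) If $\lambda^2\prec c$, then $\|b-p_0v-\Sigma z/\lambda\|=o(1)$ for some scalar $p_0$ and some $CL^{2\kappa}s$-sparse vector $z$, with $|p_0|+\|z\|\le C$.

**Remark 3.1:** PLS builds its weights from $\sigma,\Sigma\sigma,\Sigma^2\sigma,\dots$ (Helland (1990)). By part (a), one multiplication by $\Sigma$ takes the effective support size from $k$ to at most about $\Phi(k)$. When $c\prec\lambda^2$, the iterates of $\Phi$ settle at $c$. When $\lambda^2\prec c$, they grow geometrically.

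# 4 The Forecasting Boundary

Define

$$T_\Sigma=\begin{cases}c/\lambda&\text{if }c\prec\lambda^2,\\[2pt] c\,\min\{c,\sqrt s\}/\lambda^2&\text{if }\lambda^2\prec c,\end{cases}\qquad\quad T^*=\begin{cases}\min\{N/\lambda^2,\ T_\Sigma,\ a/\lambda\}&\text{if }\kappa=1,\\[2pt] \min\{N/\lambda^2,\ T_\Sigma\}&\text{if }\kappa\ge2.\end{cases}$$

**Theorem 1:** Suppose that Assumption 2-4 holds and $T\prec T^*$. There is a $\delta>0$, depending only on $\kappa$, such that

$$\liminf_{N\to\infty}\ \inf_{\hat y}\ \sup_{P\in\mathcal P}P\big(|\hat y-\varphi'F_T|>\delta\big)\ge\delta .$$

The infimum is over all measurable functions of the data. The bound holds already for serially independent models with $K=\kappa$ and $I_N\preceq\Sigma_u\preceq3I_N$.

Theorem 2 below shows that uniformly consistent forecasting is possible when $T^*\prec T$. Thus $T^*$ is the boundary, up to a factor $N^{o(1)}$.

**Remark 4.1:** (a) Table 1 illustrates the role of the envelope dimension. The factor strength and both sparsity levels are held fixed. For these values, the principal components condition $T\gg N/\lambda$ asks for $T\gg N^{0.9}$, and the boundary without any sparsity is $N^{0.8}$.

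**Table 1: The Boundary when $\lambda=N^{0.1}$, $a=N^{0.2}$, and $c=N^{0.4}$**

| $\kappa$ | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| $T^*$ | $N^{0.1}$ | $N^{0.3}$ | $N^{0.4}$ | $N^{0.5}$ | $N^{0.6}$ |

The total number of factors does not appear in $T^*$.

(b) Suppose that $\lambda^2\prec a$ and $\lambda^3\prec N$. As the exponent of $c$ crosses that of $\lambda^2$, the boundary jumps from $\lambda$ to $\min\{\lambda^2,\sqrt a,N/\lambda^2\}$.

(c) The term $c\sqrt s/\lambda^2$ has a simple interpretation. The predictors needed at the last PLS step have covariances with about $s$ other predictors whose squares sum to at least $\lambda^2/c$. A sum of $s$ squared sample covariances fluctuates on the scale $\sqrt s/T$. The two quantities balance at $T=c\sqrt s/\lambda^2$.

(d) With $q=0$, the forecast error bound in Theorem 7 of Chao and Swanson (2026) tends to zero only if $\lambda\gg N^{1/3}$ and $T\gg\max\{c^2N/\lambda^3,\ aN/\lambda^2\}L$. In the Gaussian model, no condition like $\lambda\gg N^{1/3}$ is needed. The first condition in their Assumption 6-3 is $T\gg c^2L/\lambda^2$. It has the exponent of $T^*$ exactly when $\lambda^2\prec c$ and $c^2\le N^{o(1)}\min(N,s)$. These comparisons concern their sufficient conditions, and we do not claim that their estimators fail whenever those conditions do.

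# 5 A Forecast That Attains the Boundary

The procedure builds a list $\mathcal L$ of low-dimensional subspaces of $\mathbb R^N$ and chooses among them by least squares.

Keep only the dates $T,T-\ell,T-2\ell,\dots$, where $\ell=\lceil L^{M+1}\rceil$. Set aside date $T$. Divide the remaining pairs $(X_t,y_{t+h})$ into five blocks of equal size $n=TN^{o(1)}$, and let $\hat\Sigma_j$ be the average of $X_tX_t'$ over block $j$. For a large constant $C_0$, put

$$m=\lfloor n/L^3\rfloor,\qquad r=\lfloor\lambda^2n/L^6\rfloor,\qquad \eta=C_0\sqrt{L/n}.$$

Let $B$ be the result of soft thresholding the entries of $\hat\Sigma_1$ at $\eta$. For a set of predictors $R$, let $V_R$ be the span of $P_RX_t$ over the first $m$ dates of block 4. The list $\mathcal L$ contains:

1. The subspace $V_{\{1,\dots,N\}}$.
2. All coordinate subspaces of dimension at most $m$.
3. The span of the $j$ leading eigenvectors of $B$, for each $j\le M$.

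It contains a fourth family when

$$\lambda^2\prec c,\qquad s\prec c^2,\qquad c\sqrt s\prec\lambda^2T. \tag{1}$$

To define this family, put $\bar s=\lceil L^{2\kappa+1}s\rceil$, $\zeta=\sqrt{\bar s}\,L^2/n$, and $Q=(\hat\Sigma_2-B)\circ(\hat\Sigma_3-B)$. Choose any matrix $\tilde W$ with entries in $[0,4\eta^2]$ and $c$-sparse columns such that

$$|Q(I,J)-\tilde W(I,J)|\le\tfrac12\tilde W(I,J)+k\zeta\qquad\text{whenever } |I|,|J|\le k\le\bar s. \tag{2}$$

If there is no such matrix, take $\tilde W=0$.

Let $\mathcal G$ consist of all pairs $(R,g)$ obtained as follows. Form a sum $g^0$ of $m$ terms $\pm Be_j/\|Be_j\|$, with repetitions allowed and $0/0=0$. Let $R$ be the union of the positions of the $r$ largest entries of $|g^0|$ and the supports of at most $r/c$ columns of $\tilde W$. Set $g=P_{R^c}g^0$. The fourth family is:

4. All subspaces $V_R+\operatorname{span}(g)$, where $R$ is a union of at most $3ML$ sets occurring in $\mathcal G$ and $g$ is a vector occurring in $\mathcal G$.

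Finally, let $\hat w$ minimize the sum of $(y_{t+h}-w'X_t)^2$ over block 5, among all $w$ lying in some member of $\mathcal L$.

**Theorem 2:** Suppose that Assumption 2-4 holds and $T^*\prec T$. Then, for every $\delta>0$,

$$\sup_{P\in\mathcal P}P\big(|\hat w'X_T-\varphi'F_T|>\delta\big)\to0 .$$

**Remark 5.1:** The procedure uses $\lambda,a,c,\kappa$, and $M$, and it searches exhaustively. It is meant to locate the statistical boundary and is not proposed for routine use. The second and third families are the familiar best subset and thresholding methods. The fourth family produces the term $c\sqrt s/\lambda^2$.

# 6 Conclusion

In a Gaussian diffusion index model with exactly sparse second moments, the worst-case sample length for consistent forecasting is $T^*N^{o(1)}$. When the row sparsity exceeds $\lambda^2$, the envelope dimension helps determine its exponent. We have not treated the critical case $c=\lambda^{2+o(1)}$, the logarithmic factors at the boundary, approximate sparsity, or non-Gaussian data. It also remains open whether the whole boundary can be attained in polynomial time.

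# Appendix A: Proof of Proposition 1

We use two inequalities repeatedly. First, if the columns of $A$ are $c$-sparse, then

$$\|Az\|^2\le\sum_i\Big(\sum_jA_{ij}^2\Big)\Big(\sum_{j:A_{ij}\ne0}z_j^2\Big)\le c\,\|z\|^2\max_i\sum_jA_{ij}^2. \tag{3}$$

Second, for every set $S$,

$$\|\Sigma P_S\|_F^2\le2\|\Gamma\Gamma'\|_F^2+2M^2|S|\le C(|S|\vee\lambda^2). \tag{4}$$

(a) Let $S$ be the support of $z$, and let $R=\{i:\sum_{j\in S}\Sigma_{ij}^2>\theta^2\lambda^2/c\}$. Inequality (4) bounds $|R|$, and (3) applied to $P_{R^c}\Sigma P_S$ bounds the remainder.

For the other parts, put $A=\Gamma\Gamma'/\lambda$, so that $\|A-\Sigma/\lambda\|\le M/\lambda$. Note that $\Phi(tk)\le t\Phi(k)$ for $t\ge1$. Applying (a) repeatedly with $\theta=1/L$ gives the following. For fixed $j$ and a bounded $k$-sparse vector $z$, the vector $A^jz$ is within $o(1)$ of a $CL^{2j}\Phi^j(k)$-sparse vector, where $\Phi^j$ is the $j$th iterate of $\Phi$.

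(b) Here $\Phi^j(N)=c$ for some fixed $j$. Write $b=A^jz$ with $z=(A^+)^jb$, where $A^+$ is the Moore-Penrose inverse. This $z$ is bounded and trivially $N$-sparse.

(c) We have $Ab=v$. Let $\mu_1,\mu_2,\dots$ be the at most $\kappa$ eigenvalues of $A$ on the envelope, all in $[1/M,M]$. Define the polynomial $p$ by $1-xp(x)=\prod_j(1-x/\mu_j)$. Then $b=p(A)v$, and $p$ has bounded coefficients. Write $p(x)=p_0+x\tilde p(x)$, where $\tilde p$ has degree at most $\kappa-2$ and is zero if $\kappa=1$. The vector $v$ is $a$-sparse, and $\Phi^j(a)\le s$ for $j\le\kappa-2$. Take $z$ to be the sparse approximation of $\tilde p(A)v$. ∎

# Appendix B: Proof of Theorem 2

By Berbee's (1979) coupling, the retained dates can be replaced by independent copies at a cost in total variation of at most $TM\exp(-\ell^{1/M})=o(1)$. We therefore treat them as independent. All statements below are uniform over $\mathcal P$. Put $|x|_\Sigma^2=x'\Sigma x/\lambda$, so that $|x|_\Sigma\le C\|x\|$.

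We use three standard facts (see Vershynin (2018)). In the first two, $\hat\Omega$ is the second moment matrix of $n$ independent $N(0,\Omega)$ vectors in $\mathbb R^d$, and the bound holds with probability at least $1-2e^{-x}$.

- **(F1)** For all $z$, $|z'(\hat\Omega-\Omega)z|\le C\{\sqrt{(d+x)/n}+(d+x)/n\}\,z'\Omega z$.
- **(F2)** For a fixed matrix $A$, $|\operatorname{tr}A'(\hat\Omega-\Omega)|\le C\|\Omega\|\{\|A\|_F\sqrt{x/n}+\|A\|x/n\}$.
- **(F3)** (Maurey's sampling argument.) If $x=\sum_j\alpha_jx_j$, where each $x_j$ has length at most one in a semi-inner product, then some multiple of a sum of $m$ terms $\pm x_j$ is within $\sum_j|\alpha_j|/\sqrt m$ of $x$.

With probability approaching one, all entries of $\hat\Sigma_1-\Sigma$ are at most $\eta$ in absolute value. We condition on block 1 and on this event. Put $\Delta=\Sigma-B$. As in Bickel and Levina (2008), it follows that $|B_{ij}|\le|\Sigma_{ij}|$ and $|\Delta_{ij}|\le2\eta$, that the rows and columns of $\Delta$ are $c$-sparse, and that $\|\Delta\|\le2c\eta$.

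**Lemma B-1:** Theorem 2 follows if some member of $\mathcal L$ contains a vector $x$ with $|x-b|_\Sigma=o_p(1)$.

*Proof.* Since $r/c\le m$ under (1), we have $\ln|\mathcal G|\le CmL$. Hence $\ln|\mathcal L|\le CmL^2=o(n)$, and all members of $\mathcal L$ have dimension $o(n)$. Apply (F1) in block 5 to the target together with the coordinates of $X_t$ in each member of $\mathcal L$, and take a union bound. The sample and population mean squared errors then agree up to a factor $1+o_p(1)$, uniformly over all candidates $w$.

The population error of $w$ is $E\varepsilon_t^2+E(\varphi'F_t-w'X_t)^2$. For $w=x/\sqrt\lambda$, the second term is at most $2\beta'\Sigma_u\beta+2|x-b|_\Sigma^2=o_p(1)$. So it is also $o_p(1)$ for $\hat w$. Finally, $\hat w$ is independent of date $T$. ∎

**Lemma B-2:** If $x$ is supported on $R$, $\|x\|\le1$, and $(x,R)$ is independent of block 4, then, given $(x,R)$,

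$$E\min_{w\in V_R}|w-x|_\Sigma^2\le C\{(1+|R|/\lambda^2)/m\}^{1/2}.$$

*Proof.* Let $\Sigma_R=P_R\Sigma P_R$. For $t>0$, put $z=(\Sigma_R+t\lambda I_N)^{-1}x$. This vector is supported on $R$ and satisfies $z'\Sigma z\le1/(4t\lambda)$. Let $w\in V_R$ be the average of $P_RX_j(X_j'z)$ over the $m$ pilot dates $j$. Then $Ew=\Sigma_Rz=x-t\lambda z$, so $|Ew-x|_\Sigma^2\le t/4$. By the Gaussian fourth moment formula and (4),

$$E|w-Ew|_\Sigma^2\le\frac{3\|\Sigma_R\|_F^2\,z'\Sigma z}{m\lambda}\le\frac{C(1+|R|/\lambda^2)}{mt}.$$

Now optimize over $t$. ∎

The next three lemmas assume (1). Together with $\lambda^2\le s$, it implies

$$\lambda\le\sqrt{\bar s}\prec n,\qquad \bar s\prec\lambda^2n,\qquad c\prec\lambda^2n,\qquad c^2\bar s\prec\lambda^4n^2. \tag{5}$$

Put $W=\Delta\circ\Delta$ and $\theta=L^{-3}$.

**Lemma B-3:** With probability approaching one, (2) holds with $W$ in place of $\tilde W$.

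*Proof.* Consider $\Xi=\hat\Sigma_j-\Sigma$ for $j=2$ or $3$. Write $\Xi=\Xi_u+\Gamma H'+H\Gamma'$, where, with sums over block $j$,

$$\Xi_u=\frac1n\sum u_tu_t'-\Sigma_u,\qquad H=\frac1n\sum u_tF_t'+\frac12\Gamma\Big(\frac1n\sum F_tF_t'-I_K\Big).$$

With probability approaching one, all entries of $\Xi$ and $H$ are at most $C\sqrt{L/n}$ in absolute value. For $|I|,|J|\le k$, the $I\times J$ submatrix of $\Gamma H'+H\Gamma'$ then has nuclear norm at most $C\sqrt{\lambda kL/n}$.

Put $\rho_k=kL/n+\sqrt{\lambda kL/n}$, and let $A$ be any matrix independent of block $j$. Apply (F1) and (F2) to $\Xi_u$ with $x=5kL$, and take a union bound over $k$ and the at most $(N+1)^{2k}$ pairs $(I,J)$. With probability approaching one, simultaneously in $k,I,J$,

$$\|\Xi_{IJ}\|\le C\rho_k,\qquad \|\Xi_{IJ}\|_F\le Ck\sqrt{L/n},$$
$$|(A\circ\Xi)(I,J)|\le C\big\{\|A_{IJ}\|_F\sqrt{kL/n}+\|A_{IJ}\|\rho_k\big\}.$$

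Now $Q-W=\Delta\circ\Xi_2+\Delta\circ\Xi_3+\Xi_2\circ\Xi_3$. Use the last bound with $A=\Delta$ for the first two terms and with $A=\Xi_2$ for the third. Since $\|\Delta_{IJ}\|_F^2=W(I,J)$,

$$|Q(I,J)-W(I,J)|\le C\rho_k\sqrt{W(I,J)}+C\Big(\frac{k^{3/2}L}n+\rho_k^2\Big)\le\tfrac12W(I,J)+C\Big(\frac{k^{3/2}L}n+\rho_k^2\Big).$$

By (5), the last term is at most $Ck\sqrt{\bar s}L/n\le k\zeta$ for $k\le\bar s$. ∎

We work on this event from now on. A matrix $\tilde W$ satisfying (2) then exists, and combining (2) for $W$ and for $\tilde W$ gives

$$W(I,J)\le3\tilde W(I,J)+4k\zeta\qquad\text{whenever }|I|,|J|\le k\le\bar s. \tag{6}$$

**Lemma B-4:** For every $S$ with $1\le|S|\le\bar s$, there is a set $I$ with $|I|<|S|/2$ that has the following property. For each $z$ supported on $S$ with $\|z\|\le1$, there are $(R,g)\in\mathcal G$ and a scalar $t$ such that

$$\|P_{(R\cup I)^c}\Sigma z-tg\|\le4\theta\lambda,\qquad \max_i|tg_i|\le\theta\lambda/\sqrt{\bar s}.$$

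*Proof.* Let $I=\{i:W(\{i\},S)>3\tilde W(\{i\},S)+8\zeta\}$. If $|I|\ge|S|/2$, a subset of $I$ of size $\lceil|S|/2\rceil$ would violate (6) with $k=|S|$.

Put $\omega=\theta^2\lambda^2/c$, so that $\zeta\prec\omega$ by (5). Call row $i$ heavy if $\tilde W(\{i\},S)\ge\omega$. A heavy row of $\tilde W$ has at least $\omega/(4\eta^2)$ nonzero entries in $S$. If $\lceil8L\eta^2\bar s/\omega\rceil$ columns are drawn uniformly from $S$, their supports miss a given heavy row with probability at most $N^{-2}$. Some choice of that many columns therefore covers all heavy rows, and by (5) their number is at most $r/c$. We include their supports in $R$. Outside $R\cup I$ we then have $W(\{i\},S)\le4\omega$, so (3) gives

$$\|P_{(R\cup I)^c}\Delta z\|\le2\theta\lambda .$$

Next, $\sum_j|z_j|\,\|Be_j\|\le\|\Sigma P_S\|_F\le C\sqrt{\bar s}$ by (4). By (F3) and (5), there are an admissible sum $g^0$ and a scalar $t$ with

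$$\|Bz-tg^0\|\le C\sqrt{\bar s/m}\le\theta\lambda .$$

In particular, $\|tg^0\|\le C\lambda+2c\eta$. Include the positions of the $r$ largest entries of $|g^0|$ in $R$, and set $g=P_{R^c}g^0$. By (5),

$$\max_i|tg_i|\le(C\lambda+2c\eta)/\sqrt r\le\theta\lambda/\sqrt{\bar s}.$$

The first claim now follows from the identity

$$P_{(R\cup I)^c}\Sigma z-tg=P_{(R\cup I)^c}\Delta z+P_{(R\cup I)^c}(Bz-tg^0)-P_I\,tg .\qquad∎$$

**Lemma B-5:** For every $S$ with $|S|\le\bar s$, there is a union $R$ of at most $2ML$ sets occurring in $\mathcal G$ such that $\|P_{S\setminus R}\Gamma\|^2\le C\lambda/L$.

*Proof.* Apply Lemma B-4 to each of the $K$ columns of $P_S\Gamma/\sqrt{M\lambda}$. Let $R_1$ be the union of the resulting sets, and let $S'=S\setminus(R_1\cup I)$. The two bounds of that lemma give $\|P_{S'}\Sigma P_S\Gamma\|\le C\theta\lambda^{3/2}$. The same bound holds with $\Gamma\Gamma'$ in place of $\Sigma$, because $\|\Sigma_u\|\le M$. Since $\Gamma'P_{S'}\Gamma\preceq\Gamma'P_S\Gamma$,

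$$\|P_{S'}\Gamma\|^4\le\|P_{S'}\Gamma\Gamma'P_S\Gamma\Gamma'P_{S'}\|\le C\theta\lambda^{3/2}\|P_{S'}\Gamma\| .$$

Hence $\|P_{S'}\Gamma\|^2\le C\lambda/L^2$. Repeat the argument with $S\cap I$ in place of $S$. The size at least halves each time, so the process ends within $2L$ steps. Let $R$ be the union of all the sets used. Then $S\setminus R$ is covered by the successive sets $S'$, and adding their bounds proves the claim. ∎

**Proof of Theorem 2.** At least one of the terms defining $T^*$ is $\prec T$. We verify the condition of Lemma B-1 in each case.

*Case 1: $N/\lambda^2\prec T$.* Apply Lemma B-2 to $b$ with $R=\{1,\dots,N\}$.

*Case 2: $\kappa=1$ and $a/\lambda\prec T$, or $c\prec\lambda^2$ and $c/\lambda\prec T$.* In the first situation $b$ is a multiple of $v$, and in the second Proposition 1(b) applies. Either way, $b$ is within $o(1)$ of a $k$-sparse vector $x$ with $k\prec\lambda T$. Since $|e_i|_\Sigma^2\le M/\lambda$ and $\sum_i|x_i|\le C\sqrt k$, (F3) gives an $m$-sparse vector within $C\sqrt{k/(\lambda m)}=o(1)$ of $x$ in $|\cdot|_\Sigma$.

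*Case 3: $c^2/\lambda^2\prec T$.* Here $\|B-\Gamma\Gamma'\|\le2c\eta+M=o(\lambda)$. By the Davis-Kahan theorem, $b$ is within $o(1)$ of the span of the $K$ leading eigenvectors of $B$.

*Case 4: none of the above.* Then (1) holds. Take $p_0$ and $z$ from Proposition 1(c). Apply Lemma B-4 to a rescaling of $z$, obtaining $I$, $(R_0,g)$, and $t$. It follows that

$$\|b-x-tg/\lambda\|=o(1),\qquad\text{where } x=p_0v+P_{R_0\cup I}\Sigma z/\lambda .$$

The vector $x$ is bounded. It is supported on $R_0\cup S$, where $S$ is the union of $I$ and the support of $v$, so $|S|\le\bar s$. Let $R$ be the union of $R_0$ and the set given by Lemma B-5 for $S$. Then

$$|x-P_Rx|_\Sigma^2\le\big(\|P_{S\setminus R}\Gamma\|^2+M\big)\|x\|^2/\lambda=o(1).$$

Also $|R|\le CLr=o(\lambda^2m)$, and $(x,R)$ depends only on the model and on blocks 1 to 3. By Lemma B-2, $P_Rx$ is within $o_p(1)$ of $V_R$ in $|\cdot|_\Sigma$. Thus $V_R+\operatorname{span}(g)$ contains the required vector. ∎

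# Appendix C: Proof of Theorem 1

We construct a prior that puts mass $1-o(1)$ on $\mathcal P$ and under which every forecast fails. The abbreviation w.o.p. means with probability $1-O(N^{-A})$ for every fixed $A$.

## C.1 Two preliminary lemmas

**Lemma C-1:** If $T\prec T^*$, there are integers $\lambda\le s_1\le\dots\le s_\kappa$ that satisfy the following conditions, with the convention $s_0=s_1$.

(i) $s_1\prec a$ and $\lambda T\prec s_\kappa\prec N$.

(ii) For each $j$, either $s_j\prec c$ or $s_j/s_{j-1}\prec c/\lambda^2$.

(iii) Either $s_\kappa\prec c$, or both $\lambda^2T\prec c\sqrt{s_{\kappa-1}}$ and $\lambda^2T\,s_\kappa/s_{\kappa-1}\prec c^2$.

*Proof.* Let $\epsilon>0$ be sufficiently small. If $\lambda T\prec c$, take $s_j=\lceil\lambda\rceil$ for $j<\kappa$ and $s_\kappa=\lceil\lambda TN^\epsilon\rceil$. All three conditions follow, using $\lambda T\prec a$ when $\kappa=1$.

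Otherwise, $T\prec T_\Sigma$ forces $\lambda^2\prec c$ and $\lambda^2\prec s$. Let $\kappa'=(\kappa-1)\vee1$, so that $\Phi^{\kappa'-1}(a)=s$. For $j\le\kappa'$, put

$$s_j=\big\lfloor\min\{\Phi^{j-1}(a)N^{-j\epsilon},\ N^{1-\epsilon}\}\big\rfloor .$$

If $\kappa\ge2$, put $s_\kappa=s_{\kappa-1}\vee\lceil\lambda TN^\epsilon\rceil$. Condition (i) is immediate, as is (ii) for $j=1$. For $2\le j\le\kappa'$, either $\Phi^{j-2}(a)\ge\lambda^2$ and $s_j/s_{j-1}\prec c/\lambda^2$, or $\Phi^{j-1}(a)=c$ and $s_j\prec c$.

Next, $\lambda^2T\prec\min\{N,c^2,c\sqrt s\}\le c\sqrt{\min(s,N)}$. For small $\epsilon$ this gives $\lambda^2T\prec c\sqrt{s_{\kappa-1}}$, and we also have $\lambda^2\prec s_{\kappa-1}$. If $s_\kappa=s_{\kappa-1}$, the remaining claims follow from $\lambda^2\prec c$ and $\lambda^2T\prec c^2$. If not, then for small $\epsilon$,

$$\frac{s_\kappa}{s_{\kappa-1}}\prec\frac c{\lambda\sqrt{s_{\kappa-1}}}\le\frac c{\lambda^2},\qquad \frac{\lambda^2Ts_\kappa}{s_{\kappa-1}}\le\frac{2\lambda^3T^2N^\epsilon}{s_{\kappa-1}}\prec c^2.\qquad∎$$

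**Lemma C-2:** For each integer $q\ge1$ there is a constant $C_q$ with the following property. For every $p\in(0,1)$ there is a random variable $Y$ such that $P(Y=-1)=1-p$, $|Y|\le C_q/p$, $EY^2\le2C_q^2/p$, and $EY^j=0$ for all odd $j<2q$.

*Proof.* Let $x=p/C_q$, and let $\mathsf P_j$ be the Legendre polynomials. Let $U$ have density on $[-1,1]$ given by

$$\frac12\Big\{1+\frac{1-p}p\sum_{j<2q,\ j\text{ odd}}(2j+1)\mathsf P_j(x)\mathsf P_j(u)\Big\}.$$

Since $|\mathsf P_j(x)|\le C|x|$ for these $j$, the density is nonnegative when $C_q$ is large. By orthogonality, $EU^j=x^j(1-p)/p$ for odd $j<2q$. Let $Y=U/x$ with probability $p$, and $Y=-1$ otherwise. ∎

The integer $q$ is chosen in Lemma C-4 and depends only on the exponents of $\lambda$, $c$, $T$, and the $s_j$.

## C.2 The prior

Partition the predictors into groups $S_1,\dots,S_\kappa$, with $|S_j|=s_j$ for $j<\kappa$. The last group has $N'\ge N/2$ members. Put $\xi_i=1$ outside $S_\kappa$. On $S_\kappa$, let the $\xi_i$ be independent, equal to $1$ and to $-1$ with probability $\pi/2$ each and to $0$ otherwise, where $\pi=s_\kappa/N'$. Let $V$ be the $N\times\kappa$ matrix with columns $P_{S_j}\xi/\sqrt{s_j}$.

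Let $\Lambda$ be the $\kappa\times\kappa$ matrix with ones on the diagonal, $1/4$ next to the diagonal, and zeros elsewhere. With $G_t\sim N(0,\Lambda)$, set

$$X_t=\sqrt\lambda\,VG_t+u_t,\qquad y_{t+h}=e_1'\Lambda^{-1}G_t+\varepsilon_{t+h},\qquad\varepsilon_{t+h}\sim N(0,1),$$

independently over $t$ given the parameters. Thus $\Gamma=\sqrt\lambda V\Lambda^{1/2}$, $\varphi=\Lambda^{-1/2}e_1$, and $\sigma=\sqrt\lambda Ve_1$.

We choose $\Sigma_u$ to cancel most entries of $\Gamma\Gamma'$. For $i\in S_j$ and $i'\in S_k$, we have $(\Gamma\Gamma')_{ii'}=\xi_i\xi_{i'}\delta_{jk}$, where $\delta_{jk}=\lambda\Lambda_{jk}/\sqrt{s_js_k}$. Put $p_{jk}=c/\{10(s_j\vee s_k)\}$. For $i<i'$, draw $Y_{ii'}=Y_{i'i}$ independently from Lemma C-2 with $p=p_{jk}$, or set it to zero if $p_{jk}\ge1$. Define

$$D_{ii}=0,\qquad D_{ii'}=\xi_i\xi_{i'}\delta_{jk}Y_{ii'},\qquad u_t=u_t^0+w_t,$$

where $u_t^0\sim N(0,I_N+D)$ and $w_t\sim N(0,I_N)$ are independent. If $I_N+D$ is not positive definite, put $u_t^0=0$.

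**Lemma C-3:** W.o.p., $\|D\|\le1/2$ and the model belongs to $\mathcal P$.

*Proof.* W.o.p., $\xi$ has $s_\kappa(1+o(1))$ nonzero entries in $S_\kappa$. Condition on such a $\xi$. A block of $D$ vanishes unless $|j-k|\le1$ and $p_{jk}<1$. In such a block, with $s_j\le s_k$,

$$|D_{ii'}|\le C\frac\lambda c\sqrt{s_k/s_j},\qquad ED_{ii'}^2\le\frac{C\lambda^2}{c\,s_j}. \tag{7}$$

By Lemma C-1(ii), both the largest possible entry $\bar D$ and the largest row sum of variances $\nu$ are $\prec1$. The matrix Bernstein inequality (Tropp (2012)) states that $P(\|D\|>t)\le2N\exp\{-t^2/(2\nu+2\bar Dt/3)\}$. Hence $\|D\|\le1/2$ w.o.p., and then $\Sigma_u=2I_N+D$.

Off the diagonal, $\Sigma_{ii'}=\xi_i\xi_{i'}\delta_{jk}(1+Y_{ii'})$, which is nonzero with probability at most $p_{jk}$. A row meets at most three groups, and each contributes at most $c/5$ nonzero entries in expectation. By Chernoff's bound, all rows are $c$-sparse w.o.p.

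The vector $\sigma$ is $2s_1$-sparse. Also $\Sigma_{ii}\le3$, $\|\varphi\|^2\le2$, and $K=\kappa$. Finally, $\Gamma'\Gamma/\lambda=\Lambda+o(1)$, and the eigenvalues of $\Lambda$ lie in $[1/2,3/2]$. ∎

## C.3 The data say little about any one loading

Put $X_t^0=X_t-w_t$. For $i\in S_\kappa$, let $\mathcal H_i$ be generated by the following: the $\xi_{i'}$ with $i'\ne i$; the submatrix $D_{-i}$ obtained by deleting row and column $i$; all the $G_t$ and $\varepsilon_t$; and the $w_t$ with $t<T$. Define

$$\bar\xi_i=E[\xi_i\mid\mathcal H_i,X_1^0,\dots,X_T^0].$$

**Lemma C-4:** For a suitable fixed $q$, $E\bar\xi_i^2\le C\pi^2\lambda T/s_\kappa$.

*Proof.* Put $\Omega=I_{N-1}+D_{-i}$, $\mu_t=\sqrt{\lambda/s_\kappa}\,G_{\kappa t}$, and $\gamma=\sum_{t=1}^T\mu_t^2$. W.o.p., $\|D_{-i}\|\le1/2$, $\gamma\le2\lambda T/s_\kappa\le1$, and at most $2s_\kappa$ of the other $\xi_{i'}$ in $S_\kappa$ are nonzero. We condition on a value of $\mathcal H_i$ with these properties. The remaining values contribute negligibly, since $|\bar\xi_i|\le1$.

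*Step 1: the missing row.* Off the diagonal, row $i$ of $D$ equals $\xi_id$. The vector $d$ is independent of $\xi_i$ and has independent coordinates, whose odd moments of order less than $2q$ vanish. If $s_\kappa\le c/10$, then $d=0$; in that case take $\mathcal A=\{0\}$, and (8) below is trivial.

Otherwise, the second alternatives of Lemma C-1(ii), for $j=\kappa$, and of Lemma C-1(iii) hold. By (7), the coordinates of $d$ are bounded by $\bar d=C(\lambda/c)\sqrt{s_\kappa/s_{\kappa-1}}$ and have variances at most $C\lambda^2/(cs_{\kappa-1})$. Moreover, $E\|d\|^2\le C\lambda^2/c$. For a large constant $C_1$, define

$$\mathcal A=\Big\{d:\ \|d\|^2\le C_1\lambda^2/c,\ \ \max_j|(\Omega^{-1}d)_j|\le\bar dL\Big\}.$$

Then $d\in\mathcal A$ w.o.p. The first bound follows from Chernoff's inequality, because $\lambda^2/(c\bar d^2)\asymp cs_{\kappa-1}/s_\kappa\ge\lambda^2$. The second follows from Hoeffding's inequality, because $\|\Omega^{-1}\|\le2$.

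Let $\tilde d$ be an independent copy of $d$, and let $\rho=d'\Omega^{-1}\tilde d$. Write $\mathbf 1$ for the indicator that both $d$ and $\tilde d$ lie in $\mathcal A$. On that event, $|\rho|\le1/2$. By Lemma C-1(iii), there is an $\epsilon'>0$, not depending on $q$, such that $t_0=TN^{\epsilon'}$ satisfies

$$t_0\bar d^2\prec1,\qquad t_0^2\lambda^4/(c^2s_{\kappa-1})\prec1.$$

A centered variable $Z$ with $|Z|\le1$ satisfies $Ee^Z\le\exp(EZ^2)$. Applying this to each coordinate of $d$, given $\tilde d\in\mathcal A$, yields

$$E\big[\mathbf 1\,e^{t_0|\rho|}\big]\le2\exp\{Ct_0^2\lambda^4/(c^2s_{\kappa-1})\}\le C. \tag{8}$$

*Step 2: a likelihood calculation.* Given $\xi_i$ and $d\in\mathcal A$, the $X_t^0$ are independent Gaussian vectors. Coordinate $i$ has mean $\xi_i\mu_t$, variance one, and covariance $\xi_id$ with the other coordinates. Those coordinates have known means and covariance matrix $\Omega$.

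Let $f_0$ be the joint density when $\xi_i=0$. Let $f_{d,\mu}$ be the joint density when coordinate $i$ has means $\mu=(\mu_t)$ and covariance vector $d$. Then

$$\int\frac{f_{d,\mu}\,f_{\tilde d,\tilde\mu}}{f_0}=\Psi(\rho,\mu'\tilde\mu),\qquad \Psi(\rho,\gamma)=(1-\rho)^{-T}\exp\Big(\frac\gamma{1-\rho}\Big).$$

To check this, consider one date, and center and whiten the other coordinates so that $\Omega$ is the identity. The generating function of the Hermite moments of the observation is $(\vartheta,t)\mapsto\exp\{t(\mu+d'\vartheta)\}$. Parseval's identity gives

$$\sum_{j,l\ge0}\binom{j+l}j\rho^j\frac{(\mu\tilde\mu)^l}{l!}=\frac1{1-\rho}\exp\Big(\frac{\mu\tilde\mu}{1-\rho}\Big),$$

and we multiply over dates.

Let $f_\pm=E[1\{d\in\mathcal A\}f_{\pm d,\pm\mu}]$. It follows that

$$\chi:=\int\frac{(f_+-f_-)^2}{f_0}=2E\big[\mathbf 1\,\{\Psi(\rho,\gamma)-\Psi(-\rho,-\gamma)\}\big].$$

*Step 3: cancellation of odd moments.* For $|\rho|\le1/2$ and $0\le\gamma\le1$, Taylor's theorem gives

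$$|\Psi(\rho,\gamma)-\Psi(-\rho,-\gamma)-\Pi(\rho)|\le C\{\gamma+(T|\rho|)^{2q}\}e^{2T|\rho|}.$$

Here $\Pi$ is the Taylor polynomial of $\Psi(\rho,0)-\Psi(-\rho,0)$ of degree $2q-1$, and it is odd. Every monomial of $\Pi(\rho)$ contains an odd power, less than $2q$, of some coordinate of $d$. Hence $E\Pi(\rho)=0$. Since $|\Pi(\rho)|\le N^C$ always, $E[\mathbf 1\,\Pi(\rho)]$ is smaller in absolute value than any power of $1/N$.

Choose $q$ so that $2q\epsilon'\ge1$. By (8),

$$\chi\le C(\gamma+N^{-2q\epsilon'})\le C\lambda T/s_\kappa .$$

*Step 4: the posterior mean.* Let $\alpha=E[\bar\xi_i^2\mid\mathcal H_i]=E[\xi_i\bar\xi_i\mid\mathcal H_i]$. Regarding $\bar\xi_i$ as a function of $X_1^0,\dots,X_T^0$, we have $\int\bar\xi_i^2f_0\le\alpha/(1-\pi)\le2\alpha$. By the Cauchy-Schwarz inequality,

$$\alpha\le\frac\pi2\int\bar\xi_i(f_+-f_-)+P(d\notin\mathcal A)\le\frac\pi2\sqrt{2\alpha\chi}+P(d\notin\mathcal A).$$

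Thus $\alpha\le\pi^2\chi/2+2P(d\notin\mathcal A)$, which proves the lemma. ∎

## C.4 From loadings to forecasts

Let $Z$ be the standardized residual from the regression of $G_{\kappa T}$ on the other coordinates of $G_T$, and let $\tau\in(0,1]$ be the residual standard deviation. The target $y^*=\varphi'F_T=e_1'\Lambda^{-1}G_T$ satisfies

$$E[Zy^*]=\tau(\Lambda^{-1})_{1\kappa}=\tau(-1/4)^{\kappa-1}/\det\Lambda\ne0 .$$

Write $[x]$ for the truncation of $x$ to $[-1,1]$. Since $(Z,y^*)$ is Gaussian, $\omega_0=|E(Z[y^*])|$ is a positive constant that depends only on $\kappa$.

Let $\hat y$ be any forecast. Write $[\hat y]=\psi(X_T,\mathcal D)$, where $\mathcal D$ denotes the data other than $X_T$. Define $\bar\psi(x,\mathcal D)=E_w\psi(x+w,\mathcal D)$, where $w\sim N(0,I_N)$. Its gradient in $x$ is $E_w[w\,\psi(x+w,\mathcal D)]$, which has norm at most one.

The variable $Z$ is independent of $\mathcal D$, and it enters $X_T^0$ only through the term $\tau\sqrt\lambda\,Z\,Ve_\kappa$. Gaussian integration by parts gives

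$$E(Z[\hat y])=\tau\sqrt{\lambda/s_\kappa}\sum_{i\in S_\kappa}E\big[\xi_i\,\partial_i\bar\psi(X_T^0,\mathcal D)\big].$$

The pair $(X_T^0,\mathcal D)$ is measurable with respect to the information defining $\bar\xi_i$, so we may replace each $\xi_i$ by $\bar\xi_i$. By the Cauchy-Schwarz inequality and Lemma C-4,

$$|E(Z[\hat y])|^2\le\frac\lambda{s_\kappa}\,N'\,C\pi^2\frac{\lambda T}{s_\kappa}=\frac{C\lambda^2T}{N'}\to0,$$

uniformly over forecasts. Consequently, for every $\delta>0$,

$$\omega_0^2-o(1)\le E\big([\hat y]-[y^*]\big)^2\le\delta^2+4P(|\hat y-y^*|>\delta).$$

Taking $\delta=\omega_0^2/8$ shows that the last probability, averaged over the prior, is at least $\delta+\omega_0^2/16$ for all large $N$. By Lemma C-3, the prior puts mass $1-o(1)$ on serially independent models in $\mathcal P$ with $K=\kappa$ and $I_N\preceq\Sigma_u\preceq3I_N$. This proves Theorem 1. ∎
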